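# Full Expressiveness of BoxE: A Short Proof and a Correction for Higher Arities

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding model for knowledge base completion is *fully expressive* if it can fit every assignment of truth values to facts. Abboud, Ceylan, Lukasiewicz, and Salvatori state that their model BoxE is fully expressive in dimension $|\mathbf E|^{n-1}|\mathbf R|$, for entities $\mathbf E$, relations $\mathbf R$, and maximal arity $n>1$. For $n=2$, we replace their induction by an explicit $0/1$ embedding that is verified in a few lines. For $n\ge3$, we show that the published statement is false, in every dimension, except on some vocabularies with at most two entities, where we prove it. We thus obtain the stated bound on every vocabulary for which it holds. The same short argument recovers the bound for all arities if bumps are permuted according to their position, or if the positions of each relation hold disjoint sets of entities.

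## 1 Introduction

Knowledge bases (KBs) record information as facts $r(x_1,\dots,x_k)$, and usually omit many facts that are true. Embedding models for *knowledge base completion (KBC)* predict the omitted facts from a geometric representation of the known ones. A basic question about such a model is whether it can represent every KB.

BoxE [1] represents entities by vectors and relations by boxes. Its expressiveness theorem [1, Theorem 5.1] makes the following claim.

> **(FE)** If the maximal relation arity is $n>1$, then BoxE is fully expressive in dimension $d=|\mathbf E|^{n-1}|\mathbf R|$.

The published proof begins with a model that accepts all binary facts and removes them one at a time. Each removal updates the parameters in four steps, and a case analysis shows that no other fact is affected. The extension to higher arities is only outlined.

In this paper, we write down the parameters directly, so that no induction or invariant is needed. We also show that (FE) cannot be proved in its published generality. Our results are as follows:

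- We give a short proof of (FE) for $n=2$, which includes all knowledge graphs (Theorem 5.1).
- We settle every other case. For $n\ge3$, (FE) is true if $|\mathbf E|=1$ or $(n,|\mathbf E|)=(3,2)$, and **false otherwise** (Theorem 5.2).
- We recover the dimension in (FE) for all arities in two ways: for arbitrary KBs, by a change to BoxE that adds no learned parameters, and for BoxE itself, on typed KBs (Theorem 5.3).

Complete proofs appear in the appendix. They use the definition of BoxE and no earlier result.

## 2 Knowledge Base Completion: Problem and Properties

A vocabulary consists of nonempty finite sets $\mathbf E$ of *entities* and $\mathbf R$ of *relations*. Each relation has an arity $k\ge1$, and $n$ denotes the largest arity. A *fact* is an expression $r(x_1,\dots,x_k)$, where $r$ has arity $k$ and the entities $x_i$ need not be distinct. A *KB* is a set of facts, and a *knowledge graph* is a KB whose relations are binary. We write $\mathbb 1[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise.

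**Expressiveness.** A model is *fully expressive in dimension $d$* if, for all disjoint sets of facts $T$ and $F$, some $d$-dimensional choice of parameters accepts every fact in $T$ and rejects every fact in $F$. It suffices to find, for each $T$, parameters that accept exactly $T$.

## 3 Related Work

We review the closest expressiveness proofs and identify the ideas that we borrow.

**Region-based models.** The original proof [1] already uses one coordinate per relation–entity pair, and rejects a fact by moving a point out of a box in one coordinate. We keep both ideas. Its fact-by-fact induction was adapted to BoxTE [7] and ExpressivE [8], and Bourgaux et al. [2] record the full expressiveness of BoxE for unary and binary facts. The closest direct construction with bumps that we know is for BoxLitE [6], and it also indexes coordinates by such pairs. It treats a different model, with a third box per binary relation, and needs several tables of parameters because it must also respect an ontology. Charpenay and Schockaert [3] refute a separate claim of [1], on rule languages, which we do not consider.

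**Bilinear models.** Kazemi and Poole [5, Proposition 1] prove that SimplE is fully expressive in dimension $|\mathbf E||\mathbf R|$. They store a truth table in one entity vector and select an entry by multiplying with indicator vectors. Our proof is an additive version of this idea, in which the boundary of a box performs the selection.

**Higher-arity KBC.** HSimplE [4] shifts the vector of an entity according to its position in a fact. Our modification of BoxE applies this device to bumps. To our knowledge, the failure of (FE) at higher arities has not been reported before.

## 4 Box Embeddings

We recall the model from [1, Section 4].

**Representation.** An entity $x$ has a *base position* $\mathbf e_x\in\mathbb R^d$ and a *bump* $\mathbf b_x\in\mathbb R^d$. A relation $r$ of arity $k$ has boxes $\mathbf r^{(1)},\dots,\mathbf r^{(k)}$, each a product of $d$ closed bounded intervals. The *final embeddings* of a fact $r(x_1,\dots,x_k)$ are

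$$
\mathbf p_i=\mathbf e_{x_i}+\sum_{j\ne i}\mathbf b_{x_j},\qquad 1\le i\le k. \tag{1}
$$

The fact is *accepted* if $\mathbf p_i\in\mathbf r^{(i)}$ for all $i$, and *rejected* otherwise. The dimension can always be increased without changing the accepted facts, by appending zeros to the vectors and factors $[0,1]$ to the boxes.

**Scoring function.** BoxE also gives each fact the score $\sum_i\|\operatorname{dist}(\mathbf p_i,\mathbf r^{(i)})\|$, where lower is better. The norm is an $L^q$ norm with $q\ge1$, and $\operatorname{dist}$ is a vector-valued function of a point and a box, recalled in Appendix D. As in [1], we classify facts by box membership. Appendix D shows that all our results also hold if facts are classified by a threshold on the score.

## 5 Model Properties

We first treat maximal arity two, then determine what happens at higher arities, and finally recover the bound there.

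### 5.1 Full expressiveness

The proof rests on one observation: a sum of two bits leaves the interval $[0,1]$ exactly when both bits are $1$. We let the base position of $x$ mark the entities $a$ for which $r(x,a)$ is false, and let the bump of $y$ mark $y$ alone. The two marks coincide exactly when $r(x,y)$ is false.

**Theorem 5.1.** *If $n=2$, then BoxE is fully expressive in dimension $d=|\mathbf E||\mathbf R|$.*

Only the base positions depend on the KB. The same bumps and boxes serve all KBs over the vocabulary.

### 5.2 Higher-arity relations

The sum of bumps in (1) does not depend on the order of its terms. Consequently, for a ternary relation $r$, every BoxE model satisfies

$$
r(x,z,y)\ \wedge\ r(z,y,x)\ \wedge\ r(y,x,z)\ \Rightarrow\ r(x,y,z).
$$

Indeed, the $i$-th premise has the same point $\mathbf p_i$ as the conclusion, and so places that point in $\mathbf r^{(i)}$. For distinct $x,y,z$, this already contradicts (FE). The next theorem gives the exact extent of the failure.

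**Theorem 5.2.** *Let $n\ge3$. If $|\mathbf E|=1$ or $(n,|\mathbf E|)=(3,2)$, then BoxE is fully expressive in dimension $d=|\mathbf E|^{n-1}|\mathbf R|$. Otherwise, BoxE is not fully expressive in any dimension.*

This also locates the gap in [1]. The induction there must reject one fact, and no other, by moving a point $\mathbf p_i$ out of its box. From arity three onwards, doing so also rejects every fact obtained by reordering the arguments outside position $i$.

### 5.3 Recovering the bound for all arities

The obstruction disappears once a bump reveals the position from which it comes. Either the model or the data can supply this information.

For the model, fix a permutation $P$ of the $d$ coordinates, and define *BoxE with permuted bumps* by replacing (1) with

$$
\mathbf p_i=\mathbf e_{x_i}+\sum_{j\ne i}P^{\,j-2}\,\mathbf b_{x_j}. \tag{2}
$$

This model has the same learned parameters as BoxE, and equals BoxE when $P$ is the identity.

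For the data, call a KB *typed* if, for each relation $r$, no entity occurs in two different positions among its $r$-facts. A relation between a person, a degree, and a university is of this kind.

**Theorem 5.3.** *Let $n\ge2$ and $d=|\mathbf E|^{n-1}|\mathbf R|$.*

1. *There is a permutation $P$, depending only on the vocabulary and equal to the identity when $n=2$, for which BoxE with permuted bumps is fully expressive in dimension $d$.*
2. *For every typed KB $T$, some unmodified BoxE model of dimension $d$ accepts exactly $T$.*

Both parts allow relations of different arities.

## 6 Summary

We proved the full expressiveness of BoxE on knowledge graphs by adding two $0/1$ vectors. We showed that the published theorem holds exactly when $n=2$, $|\mathbf E|=1$, or $(n,|\mathbf E|)=(3,2)$. Its dimension bound remains valid at every arity for typed KBs, and for all KBs once bumps are permuted by position.

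## A Proof of Theorem 5.1 (Full Expressiveness)

Let $T$ be the set of true facts, and index the coordinates by $(r,a)\in\mathbf R\times\mathbf E$. For binary $r$, set

$$
\mathbf e_x(r,a)=\mathbb 1[r(x,a)\notin T],\qquad \mathbf b_y(r,a)=\mathbb 1[y=a].
$$

In coordinate $(r,a)$, give $\mathbf r^{(1)}$ the interval $[0,1]$, and give every other box of every relation the interval $[0,2]$.

Every entry of a final embedding lies in $[0,2]$. Hence $r(x,y)$ is rejected if and only if

$$
\mathbb 1[r(x,a)\notin T]+\mathbb 1[y=a]=2\quad\text{for some }a,
$$

that is, if and only if $r(x,y)\notin T$.

For unary $r$, use $\mathbf e_x(r,a)=\mathbb 1[r(x)\notin T]$ instead, and replace $[0,1]$ by $[0,0]$. A unary fact receives no bump, so $r(x)$ is rejected if and only if $r(x)\notin T$. ∎

## B Proof of Theorem 5.2 (Higher-Arity Relations)

**The negative cases.** Let $r$ have arity $n$, and let Greek letters denote distinct entities. Take $T$ and $F$ to be the $r$-facts with the following argument lists, each padded on the right with copies of $\alpha$ to length $n$.

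| Case | $T$ | $F$ |
|---|---|---|
| at least three entities | $\alpha\beta\gamma,\ \beta\gamma\alpha,\ \gamma\alpha\beta$ | $\alpha\gamma\beta,\ \beta\alpha\gamma,\ \gamma\beta\alpha$ |
| two entities and $n\ge4$ | $\alpha\alpha\beta\beta,\ \beta\beta\alpha\alpha$ | $\alpha\beta\alpha\beta,\ \beta\alpha\beta\alpha$ |

All lists in a row are rearrangements of each other, so they have the same total bump $\mathbf s=\sum_j\mathbf b_{x_j}$. Thus $\mathbf p_i=\mathbf e_{x_i}-\mathbf b_{x_i}+\mathbf s$ depends only on $x_i$. In each position $i$, the sets $T$ and $F$ contain the same entities with the same multiplicities, so they produce the same multiset of points $\mathbf p_i$. Any model that accepts all of $T$ therefore accepts all of $F$.

**The positive cases.** If $|\mathbf E|=1$ or $(n,|\mathbf E|)=(3,2)$, then every fact has the form $r(c,\dots,c,a,c,\dots,c)$, with $a$ in some position $i$ and possibly $a=c$. Denote this fact by $f(r,i,a,c)$. Index the coordinates by $(a,c)\in\mathbf E^2$, and set

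$$
\mathbf e_x(a,c)=\mathbb 1[x=a],\qquad \mathbf b_y(a,c)=\mathbb 1[y=c].
$$

Let $r$ have arity $k$. Every $r$-fact has $0\le\mathbf p_i(a,c)\le k$, and only $f(r,i,a,c)$ attains the value $k$. In coordinate $(a,c)$, give $\mathbf r^{(i)}$ the interval $[0,k]$ if $f(r,i,a,c)\in T$, and $[0,k-1]$ otherwise. The model then accepts exactly $T$, using $|\mathbf E|^2\le|\mathbf E|^{n-1}|\mathbf R|$ coordinates. ∎

## C Proof of Theorem 5.3 (Recovering the Bound)

Both parts repeat Appendix A with $k$ bits in place of two.

**Permuted bumps.** Index the coordinates by $(r,a)$, where $r\in\mathbf R$ and $a=(a_2,\dots,a_n)\in\mathbf E^{n-1}$. Define

$$
(P\mathbf v)(r,a_2,\dots,a_n)=\mathbf v(r,a_3,\dots,a_n,a_2),
$$

which is the identity when $n=2$. For $r$ of arity $k$, set

$$
\mathbf e_x(r,a)=\mathbb 1[r(x,a_2,\dots,a_k)\notin T],\qquad \mathbf b_y(r,a)=\mathbb 1[y=a_2].
$$

Then $(P^{j-2}\mathbf b_y)(r,a)=\mathbb 1[y=a_j]$ for $2\le j\le n$. In coordinate $(r,a)$, give $\mathbf r^{(1)}$ the interval $[0,k-1]$ and every other box the interval $[0,n]$.

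Every entry of a final embedding (2) lies in $[0,n]$. Hence $r(x_1,\dots,x_k)$ is rejected if and only if

$$
\mathbb 1[r(x_1,a_2,\dots,a_k)\notin T]+\sum_{j=2}^k\mathbb 1[x_j=a_j]=k\quad\text{for some }a, \tag{3}
$$

that is, if and only if $r(x_1,\dots,x_k)\notin T$.

**Typed KBs.** For a relation $r$ of arity $k$, let $E_i$ be the set of entities in position $i$ of the $r$-facts of $T$. These sets are pairwise disjoint. Reserve the following coordinates for $r$.

- One *type coordinate*. Here all bumps are $0$, the entry of $\mathbf e_x$ is $i$ if $x\in E_i$ and $0$ if $x$ lies in none of these sets, and $\mathbf r^{(i)}$ has the interval $[i,i]$.
- If $k\ge2$, one coordinate for each $a\in E_2\times\dots\times E_k$. Here the entry of $\mathbf e_x$ is $\mathbb 1[r(x,a_2,\dots,a_k)\notin T]$, the entry of $\mathbf b_y$ is $\mathbb 1[y\in\{a_2,\dots,a_k\}]$, and $\mathbf r^{(1)}$ has the interval $[0,k-1]$.

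All unspecified intervals are $[0,n]$, and these reject nothing.

The type coordinate rejects exactly the $r$-facts with $x_i\notin E_i$ for some $i$, none of which is in $T$. For every other $r$-fact and every $j\ge2$, disjointness shows that $x_j\in\{a_2,\dots,a_k\}$ if and only if $x_j=a_j$. So, for $k\ge2$, such a fact is rejected exactly when (3) holds, that is, when it is not in $T$. For $k=1$, the type coordinate alone decides membership in $T$.

It remains to count coordinates. A unary relation uses one. If $k\ge2$, then $E_2\ne\mathbf E$, since $E_2$ is either empty or disjoint from the nonempty set $E_1$. Thus $r$ uses at most $1+(|\mathbf E|-1)|\mathbf E|^{k-2}\le|\mathbf E|^{n-1}$ coordinates. ∎

## D Classification by Scores

Consider a coordinate in which a point has entry $t$ and a box has interval $[l,u]$. Put $m=(l+u)/2$ and $w=u-l+1$. In [1], the corresponding entry of $\operatorname{dist}$ is

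$$
\frac{|t-m|}{w}\ \text{ inside the box},\qquad |t-m|\,w-\tfrac12(w-1)\bigl(w-\tfrac1w\bigr)\ \text{ outside}.
$$

For a point inside the box, every entry therefore lies in $[0,\frac12)$. If $t$ misses the interval by $\delta>0$, the entry equals $\delta w+\frac{w-1}{2w}\ge\delta$.

**Positive results.** All our constructions have integer parameters. Multiply all vectors and interval endpoints by $nd$, which preserves box membership. An accepted fact has score less than $nd/2$. A rejected fact misses some interval by at least $nd$, so its score is at least $nd$. A single threshold thus separates $T$ from all other facts.

**Negative result.** In the negative cases of Appendix B, the sets $T$ and $F$ produce the same multiset of points in each position, so their total scores are equal. Since $|T|=|F|$, their average scores are also equal, and no threshold separates them. ∎
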